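# Lower iteration bounds for large-update primal-dual interior-point algorithms for LO based on a fixed kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the generic large-update primal-dual interior-point algorithm for linear optimization, when the kernel function $\psi$ does not depend on the dimension $n$. Suppose that $\psi$ grows at most quadratically, and that each step either satisfies an Armijo condition or increases no variable by more than a constant factor. Then on an explicit problem, the same for all such kernels, one outer iteration takes
$$\Omega\Big(\max_{0<t<1}\min\Big\{\frac1t\sqrt{\frac{n}{\log n}},\ \frac{n}{\psi(t)\log n}\Big\}\Big)$$
inner iterations. For these step sizes, the exponents $1$, $\frac{q+1}{2q}$, $\frac34$ and $\frac23$ in the known bounds for the logarithmic, power and trigonometric kernels are therefore exact. For steps of the second kind, which include the usual default step, we also prove that no fixed kernel function, whatever its growth, gives the complexity $O(\sqrt n\log\frac n\varepsilon)$.

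**Keywords:** linear optimization; kernel function; primal-dual interior-point algorithm; large-update methods; lower complexity bound.

## 1. Introduction

We study the linear optimization (LO) problem
$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$, together with its dual
$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Small-update interior-point methods (IPMs) solve this pair in $O(\sqrt n\log\frac n\varepsilon)$ iterations. Large-update methods are faster in practice, but with the logarithmic barrier their bound is only $O(n\log\frac n\varepsilon)$ [10]. Kernel functions were introduced to remove this gap, known as the irony of IPMs.

Peng et al. [8] obtained $O(qn^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ with a barrier term of order $t^{1-q}$. Bai et al. [3] gave a common analysis for the class of eligible kernels. With trigonometric barrier terms, El Ghami et al. [5] reached the exponent $\frac34$ and Peyghami et al. [9] the exponent $\frac23$. Li et al. [7] obtained $O(p\sqrt n(1+\frac1p\log n)^2\log\frac n\varepsilon)$ with an exponential barrier term. They closed by asking for a kernel with large-update complexity $O(\sqrt n\log\frac n\varepsilon)$, or for a proof that none exists. Ai and Zhang [1] reached that order outside the kernel framework, by splitting the direction into two parts with separate step sizes.

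Less is known about lower bounds. Todd and Ye [11] proved a bound of order $n^{1/3}$ for long-step methods. Deza et al. [4] forced path-following methods to take $\sqrt n$ iterations, up to logarithmic factors. Allamigeon et al. [2] proved a bound exponential in the dimension, over an extremely large range of the barrier parameter. None of these bounds exceeds the small-update guarantee, so they do not tell whether the gap belongs to the algorithms or to their analysis.

We show that it belongs to the algorithms. We consider *fixed* kernels, meaning that $\psi$ does not depend on $n$, and two conditions on a step:

- (S1) it satisfies an Armijo sufficient-decrease condition;
- (S2) it increases no component of $x$ or $s$ by more than a constant factor.

The step sizes are otherwise arbitrary and may use full knowledge of the problem. Our results are the following.

1. If $\psi$ grows at most quadratically and each step satisfies (S1) or (S2), one outer iteration can require the number of inner iterations displayed in the abstract (Theorem 1). This matches the four exponents above. For the logarithmic kernel it is $\Omega(n/\log^2n)$.
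2. If each step satisfies (S2), then for every fixed kernel and every fixed $\varepsilon\le1$ the worst-case number of iterations, divided by $\sqrt n\log\frac n\varepsilon$, tends to infinity (Theorem 2 and Corollary 1). For fixed kernels and these steps, the question of [7] has a negative answer.

Kernels that are retuned with the dimension, as with $p=\log n$ in [7], are not covered.

In our test problems a large block of equal variables drives a chain of $O(\log n)$ folding constraints. Each Newton step drains the complementarity products of the chain by a second-order amount. The kernel restores them quickly only when they are close to zero, and this forces short steps.

The use of many repeated constraints with a small folded structure goes back to the redundant Klee–Minty cubes of [4]. Our coordinates are those of the Chen–Harker–Kanzow–Smale smoothing, in which the central path is a fixed point of an equation with an orthogonal matrix; see Jiang et al. [6].

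Section 2 describes the algorithm and Section 3 the test problems. Section 4 analyzes the algorithm on them, and Section 5 derives the iteration bounds. Section 6 treats known kernels, and Section 7 concludes.

Products, quotients and inequalities of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. A superscript $+$ marks a value after a step.

## 2. Preliminaries

If (P) and (D) are strictly feasible, then for each $\mu>0$ exactly one feasible triple satisfies $xs=\mu e$. It is called the $\mu$-center, and the $\mu$-centers form the central path.

A *kernel function* is a twice differentiable function $\psi$ on $(0,\infty)$ with
$$\psi(1)=\psi'(1)=0,\qquad\psi''>0,\qquad\lim_{t\to0^+}\psi(t)=\lim_{t\to\infty}\psi(t)=\infty.$$
It *grows at most quadratically* if, for some constant $\beta$,
$$\psi'(t)\le\beta t\qquad(t\ge1).\tag{1}$$
Put
$$v=\sqrt{xs/\mu},\qquad\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad\delta(v)=\tfrac12\|\nabla\Psi(v)\|.$$
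The search direction is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2}$$
The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, and their sum is $-\nabla\Psi(v)$.

**Algorithm 1: Generic primal-dual algorithm for LO**

> **Input:** $\psi,\theta,\tau,\varepsilon$, a strictly feasible $(x,y,s)$ and $\mu=\mu^0$ with $\Psi(v)\le\tau$.
>
> While $n\mu>\varepsilon$, perform an *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: solve (2), choose $\alpha>0$ that keeps $x,s>0$, and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

We work in the large-update setting: $\theta\in(0,1)$ is fixed, and $1\le\tau\le\tau_0n$ with $\tau_0$ fixed. We assume $\varepsilon\le1$. For fixed $\sigma\in(0,1]$ and $\Gamma\ge2$, the two step conditions are
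$$\Psi(v^+)\le\Psi(v)-\sigma\alpha\,\delta(v)^2,\tag{S1}$$
$$x^+\le\Gamma x,\qquad s^+\le\Gamma s.\tag{S2}$$

**Remark 1** The derivative of $\Psi(v^+)$ at $\alpha=0$ is $-2\delta^2$. Hence Armijo, Goldstein and Wolfe line searches with fixed parameters satisfy (S1). Condition (S2) allows a step to come arbitrarily close to the boundary and to increase $\Psi$.

**Remark 2** The default step of [3, 7] satisfies both conditions. Let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. That step obeys $\alpha\le\rho(\delta)/(2\delta)$ and decreases $\Psi$ by at least $\alpha\delta^2$ [7, Lemmas 8–10]. Since $v_i\ge\rho(\delta)$ and $\|d_x\|,\|d_s\|\le2\delta$, it also satisfies (S2) with $\Gamma=2$.

From now on $n$ is even and sufficiently large. The threshold for $n$, and the constants in $O$, $\Omega$ and $o$, depend only on $\psi,\theta,\tau_0,\sigma,\Gamma$. Define $\gamma>1$ and $\bar V>1$ by
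$$\gamma=(1-\theta)^{-1/2},\qquad n\psi(\bar V)=\tau.$$
Then $\bar V=O(1)$. We need only two facts about the barrier term.

**Lemma 1** *Let $0<t\le1$ and $0<r<1$. Then*

(a) $\psi(r)\le\psi(t)+t|\psi'(r)|$;

(b) *$r|\psi'(r)|\le2\psi(t)$ if $r\ge2t$.*

**Proof.** For $r\ge t$, part (a) holds because $\psi$ decreases on $(0,1]$. For $r<t$ it follows from $\psi(t)\ge\psi(r)+\psi'(r)(t-r)$. For (b), convexity gives $\psi(t)\ge\psi(r/2)\ge\frac r2|\psi'(r)|$. ∎

## 3. The test problems and their properties

Choose *offsets* $a_1,\dots,a_K>0$ with $K=\Theta(\log n)$, and put $N=n/2-K$. The variables form $K$ pairs $(\xi_j,\eta_j)$ and $N$ pairs $(\xi_i',\eta_i')$. For every pair write
$$u=\tfrac12(\xi-\eta),\qquad z=\tfrac12(\xi+\eta).$$
With $\bar z$ the mean of the $z_i'$, the equality constraints are
$$u_1=\sqrt N\,\bar z-a_1,\qquad u_j=z_{j-1}-a_j\ \ (2\le j\le K),\qquad u_i'=\frac{z_K}{\sqrt N}+z_i'-\bar z\ \ (1\le i\le N).$$
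Collecting all pairs in vectors, these read $u=Qz-a$ with $a=(a_1,\dots,a_K,0,\dots,0)^T$. The matrix $Q$ is orthogonal, because $N\bar z^2+\sum_i(z_i'-\bar z)^2=\sum_i(z_i')^2$. The test problem is (P) with
$$x=(\xi,\eta),\qquad A=\big(I-Q,\ -I-Q\big),\qquad b=-2a,\qquad c=(a,-a).\tag{3}$$
Let $\Pi(\xi,\eta)=(\eta,\xi)$. We call $(x,s)$ *symmetric* if $s=\Pi x$ and the $N$ primed pairs are equal.

**Lemma 2** *The matrix $A$ in (3) has full row rank. Every $\mu$-center exists and is symmetric. If Algorithm 1 starts at a symmetric point, all its iterates are symmetric.*

**Proof.** Multiplication gives $AA^T=4I$, $A\Pi A^T=0$ and $A\Pi c=b$. Thus $A$ has rank $n/2$, and $\Pi$ maps the range of $A^T$ onto $\ker A$. The dual equations are therefore equivalent to $A\Pi s=b$.

At a symmetric point, (2) is invariant under $(\Delta x,\Delta s)\mapsto(\Pi\Delta s,\Pi\Delta x)$ and under permutations of the primed pairs. Its unique solution is thus symmetric.

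At a symmetric point put $(\xi_0,\eta_0)=\sqrt N(\xi_i',\eta_i')$. The constraints become
$$u_0=z_K,\qquad u_j=z_{j-1}-a_j\quad(1\le j\le K).\tag{4}$$
For $u_0\ge0$ define $z_0=\sqrt{N\mu+u_0^2}$ and $z_j=\sqrt{\mu+(z_{j-1}-a_j)^2}$. The continuous function $z_K-u_0$ is positive at $u_0=0$ and tends to $-\sum_ja_j$ as $u_0\to\infty$. A zero of it gives a symmetric $\mu$-center. ∎

All points below are symmetric and strictly feasible, and we describe them by (4). We call $(\xi_j,\eta_j)$ *cell $j$*, for $0\le j\le K$.

Within an outer iteration we divide all variables and offsets by $\sqrt\mu$, so that $\mu=1$. Put
$$r_j=\sqrt{\xi_j\eta_j},\qquad\text{so that}\qquad z_j^2=u_j^2+r_j^2,\qquad |u_j|\le z_j\le|u_j|+r_j.$$
The vector $v$ contains each of $r_1,\dots,r_K$ twice, and it contains $V:=r_0/\sqrt N$ exactly $2N$ times.

For a step of size $\alpha$, a dot denotes the increment, as in $\dot z_j=z_j^+-z_j$. Define
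$$f_0=-\tfrac\alpha2\sqrt N\,\psi'(V),\qquad f_j=-\tfrac\alpha2\psi'(r_j)\ \ (j\ge1),\qquad F^2=\sum_{j=0}^Kf_j^2=\tfrac12\alpha^2\delta^2.$$

**Lemma 3** *For every step and $0\le j\le K$,*

(a) *$z_j\dot z_j=u_j\dot u_j+r_jf_j$ and $\dot z_j^2\le\dot u_j^2+f_j^2$;*

(b) $(r_j^+)^2=r_j^2+2r_jf_j+\dot z_j^2-\dot u_j^2$;

(c) *$\frac12(\xi_j^+/\xi_j+\eta_j^+/\eta_j)=1+f_j/r_j$ and $r_j^+\le r_j+f_j$.*

*Moreover,*

(d) $\sum_{j=0}^K(r_j^+-r_j)^2\le4F^2$.

**Proof.** The last equation of (2) says $\eta_j\dot\xi_j+\xi_j\dot\eta_j=2r_jf_j$. This gives the identities in (a), (b) and (c). The inequality in (a) is the Cauchy–Schwarz inequality, and the one in (c) is the arithmetic-geometric mean inequality.

Finally, $v_i^+$ is the geometric mean of $v_i+\alpha d_{xi}$ and $v_i+\alpha d_{si}$, so it lies between them. Hence
$$\|v^+-v\|^2\le\alpha^2(\|d_x\|^2+\|d_s\|^2)=8F^2,$$
which is (d). ∎

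The next lemma bounds the effect of the chain on cell $0$. Both of our choices of offsets will satisfy
$$a_j\le a_K+\sum_{i>j}a_i\qquad(1\le j\le K).\tag{5}$$

**Lemma 4** *If (5) holds and $\sum_{j=0}^Kr_j<a_1$, then*
$$0\le z_0-r_0\le u_0\le a_K+\sum_{j=1}^Kr_j.$$

**Proof.** Since $u_0=z_K>0$, only the last inequality needs proof. If all $u_j$ were nonnegative, adding the inequalities $z_j\le u_j+r_j$ and using (4) would give $\sum a_j\le\sum r_j$, which is false. So there is a last index $j$ with $u_j<0$. Then $|u_j|\le a_j$, and
$$z_K\le a_j-\sum_{i>j}a_i+\sum_{i\ge j}r_i.$$
Now apply (5). ∎

**Lemma 5** (a) *If $V\ge\sqrt\gamma\,\bar V$, then $\Psi(v)>\tau$.*

(b) *Suppose that consecutive steps of one outer iteration all start with $V\ge V_1>1$, the first with $V=V_0$. Then $V$ decreases during these steps, and their step sizes sum to at most $2V_0/\psi'(V_1)$.*

**Proof.** By convexity,
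$$\psi(\sqrt\gamma\bar V)\ge\frac{\sqrt\gamma\bar V-1}{\bar V-1}\psi(\bar V)\ge\sqrt\gamma\,\frac\tau n.$$
As $2N/n\to1$, this proves (a). Part (b) follows by summing $0<V^+\le V-\frac\alpha2\psi'(V_1)$, which comes from Lemma 3(c). ∎

## 4. Analysis of the algorithm

### 4.1. Loss of complementarity under (S1) or (S2)

In this subsection $\psi$ satisfies (1). Put
$$H=72\Gamma^2/\sigma^2,\qquad k=\lceil10^6H\rceil,\qquad h_i=n(2/3)^{i-1},$$
and let $J$ be the least index with $h_J\le1/n$.

The problem $\mathcal P_1$ is (3) with $K=kJ$, where the offsets are the sequence $h_1,\dots,h_J$ repeated $k$ times. Each repetition is called a *module*. Condition (5) holds because $h_i\le h_{i+1}+h_{i+2}$ and $h_{J-1}\le2h_J$.

Let $V_0=\gamma\bar V$ and $V_1=\sqrt\gamma\,\bar V$. We start at the $V_0^2$-center with $\mu^0=\gamma^2$, so that $\Psi(v)=\tau$. The first outer iteration then has $\mu=1$ and begins with $v=V_0e$.

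We first show that a module damps a displacement, whatever its state.

**Lemma 6** *Number the cells of a module $1,\dots,J$, and let $z_{\rm in}$ be the $z$-value of the cell preceding it. If $z_{\rm in}\le2n$ before and after a step, then*
$$\dot z_J^2\le0.99\,\dot z_{\rm in}^2+145\sum_{i=1}^Jf_i^2+2n^{-2}.$$

**Proof.** We have $|u_1|\le h_1$. If $|u_i|\le h_i$ and $r_i\le h_i/3$, then $0<z_i\le\frac43h_i=2h_{i+1}$, so $|u_{i+1}|\le h_{i+1}$. Thus, both before and after the step,
$$r_l\le h_l/3\ \text{ for all }l<i\quad\Longrightarrow\quad|u_i|\le h_i.\tag{6}$$

*Case 1: $r_i>h_i/6$ for some $i$.* Take the first such $i$. By (6), $|u_i|/z_i\le6/\sqrt{37}<0.99$. Lemma 3(a) gives $|\dot z_i|\le0.99|\dot u_i|+|f_i|$, and so $\dot z_i^2\le0.99\,\dot u_i^2+100f_i^2$ by convexity of the square. Using $\dot z_l^2\le\dot u_l^2+f_l^2$ at the other cells proves the claim.

*Case 2: Case 1 fails, and $r_i^+>h_i/3$ for some $i$.* Take the first such $i$. Lemma 3(c) gives $f_i>h_i/6$, and (6) gives $|\dot u_i|\le2h_i<12f_i$. Hence
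$$\dot z_J^2\le\dot u_i^2+\sum_lf_l^2\le145\sum_lf_l^2.$$

*Case 3: both cases fail.* By (6), $z_J$ and $z_J^+$ lie in $[0,\frac43h_J]$, so $\dot z_J^2\le2n^{-2}$. ∎

For a step of the first outer iteration and a parameter $t\in(0,1]$, put
$$D=|\dot z_0|,\qquad W=\sum_{j=1}^Kr_j^2,\qquad\mathcal E=K\big(t^2+\alpha\psi(t)\big).$$
Call the step *regular* if it satisfies (S1) or (S2), and it starts at a point with $V_1\le V\le V_0$ and $W\le n^{2/3}$.

**Lemma 7** *For a regular step and every $t\in(0,1]$,*
$$F^2\le16H(D^2+\mathcal E).$$
*Moreover, all $z_j$ are at most $2n$ before and after the step.*

**Proof.** In this proof, sums over $r_j\ge1$ or $r_j<1$ involve only indices $j\ge1$. By (1), for large $n$,
$$\sum_{r_j\ge1}f_j^2\le\tfrac14\alpha^2\beta^2W\le\tfrac14\alpha^2N\psi'(V_1)^2\le f_0^2.\tag{7}$$
We first prove
$$F^2\le H(f_0^2+\mathcal E).\tag{8}$$

Suppose (S1) holds. It can be written as
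$$\sigma F^2\le\alpha N\big(\psi(V)-\psi(V^+)\big)+\alpha\sum_{j=1}^K\big(\psi(r_j)-\psi(r_j^+)\big).$$
By convexity, cell $0$ and each cell with $r_j\ge1$ contribute at most $2|f_j|\,|r_j^+-r_j|$. By (7) and Lemma 3(d), these contributions total at most $6|f_0|F$. A cell with $r_j<1$ contributes at most $\alpha\psi(r_j)\le\alpha\psi(t)+2tf_j$, by Lemma 1(a). Therefore
$$\sigma F^2\le6|f_0|F+2t\sqrt K\,F+\alpha K\psi(t)\le\frac\sigma2F^2+\frac{36f_0^2+4Kt^2}{\sigma}+\alpha K\psi(t),$$
which implies (8).

Suppose instead that (S2) holds. For $r_j<1$, Lemma 3(c) gives $0<f_j\le\Gamma r_j$. If $r_j<2t$, then $f_j^2\le4\Gamma^2t^2$. Otherwise $f_j^2\le\Gamma r_jf_j\le\Gamma\alpha\psi(t)$, by Lemma 1(b). With (7) we get $F^2\le2f_0^2+4\Gamma^2\mathcal E$, and (8) follows again.

Before the step, $\sum_{j\ge0}r_j\le\sqrt NV_0+\sqrt{KW}=O(\sqrt n)$. Lemma 4 then shows that $\zeta:=u_0/r_0=o(1)$. By Lemma 3(a), $|\dot u_0|=|\dot z_K|\le D+F$, and
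$$|f_0|\le\frac{z_0D+u_0(D+F)}{r_0}\le2D+\zeta F.$$
Substituting in (8) and using $2H\zeta^2\le\frac12$ gives the first assertion.

Lemma 3(c) gives $|f_0|<r_0$, so (8) with $t=1$ gives $F=O(\sqrt n)$. Hence $\sum_{j\ge0}r_j=O(\sqrt{Kn})$ after the step as well. At both points Lemma 4 gives $z_0\le n$. The inequalities $z_j\le\max\{z_{j-1},a_j\}+r_j$ now give $z_j\le2n$ for all $j$. ∎

Let $W_\nu=\sum_{j=1}^{\nu J}r_j^2$ be the sum of the products in the first $\nu$ modules. Our potential function is the average
$$\overline W=\frac1k\sum_{\nu=1}^kW_\nu,\qquad\text{so that}\qquad\overline W\le W\le k\overline W.$$

**Lemma 8** *For a regular step and every $t\in(0,1]$,*
$$\overline W^{\,+}\le\overline W-\tfrac12D^2+5k\mathcal E+200n^{-2}.$$

**Proof.** Since $\dot u_j=\dot z_{j-1}$, Lemma 3(b) telescopes:
$$W_\nu^+-W_\nu=\dot z_{\nu J}^2-D^2+\sum_{j=1}^{\nu J}2r_jf_j.\tag{9}$$
Cells with $r_j\ge1$ contribute nothing positive to the last sum. Splitting the other cells at $r_j=2t$ and using Lemma 1(b), we bound the sum by
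$$4t\sqrt K\,F+2\alpha K\psi(t)\le F^2/k+4k\mathcal E.$$
By Lemma 7, Lemma 6 applies to every module. Adding these $k$ inequalities and rearranging gives
$$\sum_{\nu=1}^k\dot z_{\nu J}^2\le100D^2+14500F^2+200kn^{-2}.$$
Averaging (9) over $\nu$ therefore yields
$$\overline W^{\,+}-\overline W\le-D^2+\frac{100D^2+14501F^2}{k}+4k\mathcal E+200n^{-2}.$$
By Lemma 7 and the choice of $k$, the fraction is at most $\frac12(D^2+\mathcal E)$. ∎

### 4.2. Counting sign changes under (S2)

The term $Kt^2$ in $\mathcal E$ costs a factor $\sqrt{\log n}$ in the final bound, which is too much for very steep kernels. Under (S2) a different argument avoids this loss. Assumption (1) is no longer needed.

The problem $\mathcal P_2$ is (3) with
$$a_j=2^{1-j}n,\qquad K=\lceil2\log_2n\rceil+1.$$
These offsets satisfy (5). We start at the $1$-center with $\mu^0=1$ and consider the first
$$i_*=\Big\lfloor\frac{\log n}{8\log\gamma}\Big\rfloor$$
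outer iterations. In these, $n\mu\ge n^{3/4}>\varepsilon$. After division by $\sqrt\mu$, the offsets satisfy $a_{j+1}=a_j/2$, $a_1\ge n$ and $a_K\le n^{-7/8}$.

By Lemma 3(c), a step does not increase a component of $v$ that is at least $1$. By (S2), any other component is at most $\Gamma$ after the step. Thus $v\le\Gamma\gamma^ie$ at all iterates of outer iteration $i$.

Join consecutive iterates by segments and put $R=\Gamma^2n^{1/8}$. By (S2) and Lemma 4, along the whole resulting path
$$r_j\le R\ \ (j\ge1),\qquad0\le z_0-r_0\le u_0\le2KR,\qquad z_0\le2a_1.\tag{10}$$

Fix a block of $T\ge1$ consecutive steps in one of these outer iterations, and let $\alpha_{\rm tot}$ be the sum of their step sizes. Fix $t\in[n^{-1/8},1]$ and put
$$\lambda=4\Gamma^2t,\qquad Z=\big\{(\xi,\eta):\ \min\{\xi,\eta\}\ge\lambda,\ \ \max\{\xi,\eta\}\le3\min\{\xi,\eta\}\big\}.$$
Let $L_j$ be the length, in the maximum norm, of the part of the path of $(\xi_j,\eta_j)$ that lies in $Z$ during the block.

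**Lemma 9** *For $1\le j\le K$,*
$$L_j=O\Big(\sqrt{T\big(R^2+\alpha_{\rm tot}\psi(t)\big)}\Big).$$

**Proof.** We drop the index $j$. For one step write
$$\xi^+=\xi(1+g_1),\qquad\eta^+=\eta(1+g_2),\qquad M=\max\{|g_1|,|g_2|\},\qquad w=r^2.$$
Lemma 3(c) gives $g_1+g_2=2f/r$. Expanding $w^+=w(1+g_1)(1+g_2)$ then gives
$$w(g_1^2+g_2^2)=2(w-w^+)+2rf(2+g_1+g_2).$$
Here $0<2+g_1+g_2\le2\Gamma$. By Lemma 1(b), and because $f\le0$ for $r\ge1$,
$$wM^2\le2(w-w^+)+4\Gamma\alpha\psi(t)\qquad\text{if }r\ge2t.\tag{11}$$

Put $\hat w=\max\{w,(2\Gamma t)^2\}$. A step with $r<2t$ leaves $\hat w$ unchanged, by (S2). Any other step increases it by at most $2\Gamma\alpha\psi(t)$, by (11). So the decreases of $\hat w$ over the block total at most $R^2+2\Gamma\alpha_{\rm tot}\psi(t)$.

If $r\ge4\Gamma t$ and $w^+<w$, then $w-w^+\le\frac43(\hat w-\hat w^+)$. Hence (11) gives
$$\sum_{\text{steps with }r\ge4\Gamma t}r^2M^2=O\big(R^2+\alpha_{\rm tot}\psi(t)\big).\tag{12}$$

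Along a step, $\sqrt{\xi\eta}$ is at most $\Gamma r$. Thus a step with $r<4\Gamma t$ misses $Z$. For any other step, both coordinates are at most $\sqrt3\,\Gamma r$ at points of $Z$.

If $M\ge\frac12$, the length of the step inside $Z$ is therefore at most $4\Gamma rM$. If $M<\frac12$ and the step meets $Z$, its initial coordinates are at most $2\sqrt3\,\Gamma r$, so its whole length is at most $4\Gamma rM$. The lemma follows from (12) and the Cauchy–Schwarz inequality. ∎

**Lemma 10** *If $z_0$ decreases by $Y>0$ over the block, then*
$$Y=O\Big(tT+K\sqrt{T\big(R^2+\alpha_{\rm tot}\psi(t)\big)}\Big).$$

**Proof.** We may assume $Y>\max\{256\lambda,8KR\}$. Choose indices $l<l'$ with
$$Y/8<a_l\le Y/4,\qquad16\lambda\le a_{l'}<32\lambda.$$

A *passage* of cell $j$ is a subarc of the path at whose two ends $u_j$ lies in $[-a_j,a_j]$. Its *surplus* is the distance between these two end values, minus $\frac32a_j$. The surplus is at most $a_j/2$. If it is positive, the end values have opposite signs and moduli greater than $a_j/2$.

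For $l\le j\le l'$ we construct a family of at most $2^{j-l}$ passages of cell $j$, with disjoint interiors and positive surpluses. We denote their total surplus by $P_j$.

*The first family.* Define $U_1(z)=z-a_1$ and $U_{j+1}=|U_j|-a_{j+1}$. By induction, $U_l$ maps each interval $[2ia_l,2(i+1)a_l]\subseteq[0,2a_1]$, with $i$ an integer, affinely onto $[-a_l,a_l]$. Since $Y\ge4a_l$, the value $z_0$ crosses one such interval.

By (4) and (10), $|u_l-U_l(z_0)|\le KR$. So there is a passage with end values $\pm(a_l-KR)$. We keep it if its surplus is positive. In either case
$$P_l\ge a_l/2-2KR.$$

*From $j$ to $j+1$.* Split each passage of the family at a point where $u_j=0$. Let $r_*$ be the common value of $\xi_j,\eta_j,z_j$ there, and put $\kappa=\min\{r_*,a_j\}$.

Consider one half, and let $\omega\le a_j$ be the value of $|u_j|$ at its outer end. There $z_j\ge\omega$. If $\omega>r_*$, the half contains a subarc with end values $z_j=r_*$ and $z_j=\omega$. This is a passage of cell $j+1$ with surplus
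$$\omega-\kappa-\tfrac34a_j.$$
If $\omega\le r_*$, the displayed number is negative.

The displayed numbers for the two halves add up to the old surplus minus $2\kappa$. Keeping only the new passages with positive surplus, we obtain
$$P_{j+1}\ge P_j-2\sum\kappa,$$
where the sum runs over the family of cell $j$.

If $r_*<2\lambda$, then $\kappa<2\lambda$. Otherwise the square with center $(r_*,r_*)$ and side $\kappa$ lies in $Z$. The passage leaves this square, since $|\xi_j-\eta_j|>a_j\ge\kappa$ at its ends. It therefore contributes at least $\kappa/2$ to $L_j$. Consequently
$$P_{j+1}\ge P_j-4\lambda2^{j-l}-4L_j.$$

*The last family.* Since $4\lambda2^{l'-l}=4\lambda a_l/a_{l'}\le a_l/4$, summation gives
$$P_{l'}\ge\frac Y{32}-2KR-4\sum_{j=1}^KL_j.$$
Each passage of the last family contains a zero of $u_{l'}$ and has $u_{l'}\ne0$ at its ends. As $u_{l'}$ is affine along a step, zeros from different passages lie on different steps. So there are at most $T$ passages, and $P_{l'}\le16\lambda T$. Lemma 9 completes the proof. ∎

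## 5. Iteration complexity

An inner loop that does not terminate is counted as having infinitely many iterations.

**Theorem 1** *Let $\psi$ be a fixed kernel function satisfying (1), and let $n$ be even and sufficiently large. Run the large-update Algorithm 1 on $\mathcal P_1$ from the point of the central path given in Section 4.1. Suppose that each step satisfies (S1) or (S2). Then, uniformly for $t\in(0,1)$, the first outer iteration contains*
$$\Omega\Big(\min\Big\{\frac1t\sqrt{\frac n{\log n}},\ \frac{n}{\psi(t)\log n}\Big\}\Big)$$
*inner iterations.*

**Proof.** Put
$$B(t)=\min\Big\{\frac1t\sqrt{\frac nK},\ \frac n{K\psi(t)}\Big\},\qquad B(1)=\sqrt{\frac nK}.$$
If $B(t)<B(1)$, we replace $t$ by $1$. So we may assume that $B:=B(t)\ge\sqrt{n/K}$. Considering $t\le\frac12$ and $t\ge\frac12$ separately shows that $B=O(n/K)$.

Let $T$ be the number of steps until $V<V_1$ holds for the first time. By Lemma 5(a), the inner loop does not stop earlier. If $T>B$ we are done, so assume $T\le B$.

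By Lemma 5(b), these $T$ steps have total step size $O(1)$. Hence
$$\sum\mathcal E\le KBt^2+O(K\psi(t))=O(n/B).$$
Initially $\overline W\le KV_0^2=O(n/B)$. As long as the steps are regular, Lemma 8 gives
$$\overline W+\tfrac12\sum D^2=O(n/B)=O(\sqrt{Kn}),\tag{13}$$
where the sum runs over the steps taken so far. In particular $W\le k\overline W\le n^{2/3}$. By induction all $T$ steps are regular, and (13) also holds after the last one.

Initially $z_0\ge\sqrt NV_0$. After $T$ steps, Lemma 4 gives $z_0\le\sqrt NV_1+o(\sqrt n)$. Since $V_0-V_1\ge\gamma-\sqrt\gamma$, we have $\sum D=\Omega(\sqrt n)$. By the Cauchy–Schwarz inequality and (13),
$$T\ge\frac{(\sum D)^2}{\sum D^2}=\Omega(B).\qquad∎$$

**Remark 3** The bound concerns actual progress and does not depend on the stopping test of the inner loop. Before each of the $T$ steps, the duality gap is at least $2NV_1^2$, which is $(1-o(1))/\gamma$ times its initial value. From the same point, a small-update method reduces the gap by any fixed factor in $O(\sqrt n)$ iterations.

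**Theorem 2** *Let $\psi$ be any fixed kernel function, and let $n$ be even and sufficiently large. Run the large-update Algorithm 1 on $\mathcal P_2$ from the $1$-center, with $\mu^0=1$ and $\varepsilon\le1$. Suppose that each step satisfies (S2). Then, uniformly for $t\in[n^{-1/8},1]$ with $\psi(t)\le n^{1/4}$, the total number of inner iterations is*
$$\Omega\Big(\frac{\sqrt n\,\log n}{t}\Big).$$

**Proof.** The claimed bound is $O(n^{5/8}\log n)$. So we may assume that the first $i_*$ outer iterations contain at most $n^{2/3}$ steps in total.

We first show that $V\ge\gamma^{-1/4}$ throughout these outer iterations. By Lemma 10 with $T=1$ and $t=1$, and by (10), one step decreases $r_0$ by at most $O(KR)$. Thus a step starting with $V\ge1$ ends with $V\ge1-o(1)$.

A step starting with $V<1$ has $f_0>0$. By Lemma 3(b) and (10), it decreases $V^2$ by at most $\dot u_0^2/N\le4K^2R^2/N$. All such decreases total
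$$O(n^{2/3}K^2R^2/N)=o(1).$$
Since $V=1$ initially and updates of $\mu$ increase $V$, the assertion follows.

Let $V^{(i)}$ be the value of $V$ at the end of outer iteration $i$, with $V^{(0)}=1$. By Lemma 5(a),
$$\gamma^{-1/4}\le V^{(i)}\le\sqrt\gamma\,\bar V.$$
The ratios $\gamma V^{(i-1)}/V^{(i)}$, for $1\le i\le i_*$, are therefore bounded by a constant. Their product is $\gamma^{i_*}/V^{(i_*)}$. It follows that $\Omega(i_*)=\Omega(\log n)$ of them exceed $\sqrt\gamma$.

In each corresponding outer iteration, $V$ starts at a bounded value $V'\ge\gamma^{3/4}$ and falls below $V'/\sqrt\gamma\ge\gamma^{1/4}$. Consider the block of $T$ steps until this first happens. Lemma 5(b) gives $\alpha_{\rm tot}=O(1)$, and (10) shows that $z_0$ decreases by $\Omega(\sqrt n)$. By Lemma 10,
$$\sqrt n=O\big(tT+K\sqrt{Tn^{1/4}}\big).$$
Since $T\le n^{2/3}$, the second term is $O(n^{11/24}\log n)=o(\sqrt n)$. Hence $T=\Omega(\sqrt n/t)$ in each of these $\Omega(\log n)$ outer iterations. ∎

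**Corollary 1** *For no fixed kernel function does the large-update Algorithm 1, with steps satisfying (S2), have iteration complexity $O(\sqrt n\log\frac n\varepsilon)$. More precisely, for each fixed $\varepsilon\le1$, the number of iterations on $\mathcal P_2$ divided by $\sqrt n\log\frac n\varepsilon$ tends to infinity.*

**Proof.** Let $t_n$ be the least $t\in[n^{-1/8},1]$ with $\psi(t)\le n^{1/4}$. Since $\psi$ is finite on $(0,1]$, we have $t_n\to0$. Apply Theorem 2 with $t=t_n$. ∎

## 6. Results for known kernel functions

**Corollary 2** *Under the assumptions of Theorem 1, suppose that $\psi(t)=O(t^{1-q})$ as $t\to0$, for some $q>1$. Then one outer iteration can require $\Omega\big((n/\log n)^{\frac{q+1}{2q}}\big)$ inner iterations. If $\psi(t)=O(\log\frac1t)$, it can require $\Omega(n/\log^2n)$.*

**Proof.** Take $t=(\log n/n)^{1/(2q)}$ in the first case and $t=n^{-1/2}$ in the second. ∎

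Table 1 compares these bounds with the published ones. All its kernels satisfy (1). We write $\varphi(t)=\frac{\pi(1-t)}{4t+2}$. Since $\tan\varphi(t)=O(1/t)$ as $t\to0$, the two trigonometric kernels correspond to $q=2$ and $q=3$.

**Table 1:** Worst-case inner iterations per outer iteration, for fixed $p\ge1$ and $q>1$. The upper bounds use the default step. The lower bounds hold whenever each step satisfies (S1) or (S2).

| $\psi(t)-\frac{t^2-1}{2}$ | Known upper bound | Lower bound |
|---|---|---|
| $-\log t$ | $O(n)$ [3, 10] | $\Omega(n/\log^2n)$ |
| $\frac{t^{1-q}-1}{q-1}$ | $O(n^{\frac{q+1}{2q}})$ [3, 8] | $\Omega((n/\log n)^{\frac{q+1}{2q}})$ |
| $\frac6\pi\tan\varphi(t)$ | $O(n^{3/4})$ [5] | $\Omega((n/\log n)^{3/4})$ |
| $-\log t+\frac18\tan^2\varphi(t)$ | $O(n^{2/3})$ [9] | $\Omega((n/\log n)^{2/3})$ |
| $-\int_1^tx^{-2p}e^{p/x-p}dx$ | $O(\sqrt n\log^2n)$ [7] | $\Omega(\sqrt{n\log n})$ |

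For the last kernel, $\psi(t)\le t^{-2p}e^{p/t}\le e^{3p/t}$ on $(0,1]$. The table entry follows from Theorem 1 with $t=12p/\log n$. With the same $t$, Theorem 2 gives $\Omega(\sqrt n\log^2n)$ iterations in total under (S2).

## 7. Concluding remarks

For steps satisfying (S1) or (S2), the exponents of $n$ in the first four rows of Table 1 cannot be improved, either by a sharper analysis or by a better choice of step size. Under (S2), every fixed kernel makes the large-update method asymptotically slower in the worst case than the small-update method. The results are asymptotic, and the constants in Theorem 1 are large. They do not contradict the good behavior of large-update methods on practical problems.

Several questions remain. Under (S1) alone, Theorem 1 excludes $O(\sqrt n)$ inner iterations for kernels satisfying (1) with polynomial barrier terms or barrier terms of order $e^{O(1/t)}$, but not for arbitrarily steep ones. We have not treated exact line search without a safeguard of type (S1) or (S2), different primal and dual step sizes, or kernels that depend on $n$. It would also be of interest to close the logarithmic gaps in Table 1.
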